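# Tile Decomposition for Exact Inference in Markov Networks with Star-Shape Priors and Global Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in a discrete Markov random field (MRF) on a planar graph with $n$ nodes, where each of $P$ object classes obeys a star-shape prior and the background is unconstrained. Such models are usually treated by relaxations or by move-making, and exact polynomial algorithms were known for at most two objects. We show that the priors make the problem tractable for every fixed $P$. For arbitrary potentials, the most probable labeling, the partition function and the marginals can be computed exactly in time $2^{O(P)}n^{O(\sqrt P)}$. Any fixed number of global linear constraints with polynomially bounded integer coefficients can be imposed exactly. Under the exponential time hypothesis the exponent $\sqrt P$ is optimal, even for the Potts model on a grid. For energy minimization we also determine all minor-closed graph classes on which the priors give tractability.

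## 1 Introduction

Bayesian inference in MRFs with cycles is a basic problem of computer vision and machine learning. It is intractable in general, so it matters which natural modeling assumptions allow exact answers.

Let $G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes. Each node receives a label $t_j\in\{0,1,\dots,P\}$, where $0$ is the background. The energy of a labeling is

$$E(t)=\sum_{j\in\mathcal V}\theta_j(t_j)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(t_i,t_j),\tag{1}$$

with potentials in $\mathbb R\cup\{+\infty\}$. One wants to minimize $E$, and to compute the partition function $\sum_t e^{-E(t)}$ and the marginals.

Minimization is NP-hard already for two labels on planar graphs, where it includes the maximum independent set problem [14]. The classical solvable cases restrict the graph to low treewidth [22], or restrict the potentials to submodular ones [21, 19] or to a planar Ising model without unary terms [28]. Tiered labeling [13] instead restricts the labelings to a fixed layout.

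Osokin, Vetrov and Kolmogorov [27] proposed submodular decomposition (SMD) in order to combine a multi-class energy with global information. Their image segmentation model uses Potts terms, a star-shape prior [29] for every object, and constraints on class sizes. SMD needs associative potentials and may leave a duality gap. Its authors named more general pairwise terms and richer shape priors as the next steps. Later methods, such as submodular relaxation [26] and $\alpha$-expansion [2] with shape priors [18], are approximate too.

Exact results are limited to one or two objects. A single star-shaped object with submodular terms is found by a graph cut [29, 16]. Two disjoint stars of maximum total weight can be found in polynomial time [5, 15], and Gibson et al. [15] show that the problem becomes NP-hard when more stars are allowed. We know of no earlier polynomial algorithm for three stars, even without pairwise terms.

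In this paper we show that star-shape priors remove the need for any assumption on the potentials.

- On planar graphs, minimization, the partition function and the marginals take time $2^{O(P)}n^{O(\sqrt P)}$. On a grid the potentials may be arbitrary functions of $2\times2$ blocks, which includes the 8-neighborhood. The rays of the stars must follow edges of the planar graph.
- Global linear constraints can be imposed exactly, and the centers may be unknown. In particular, the segmentation model of [27] with 4-connected rays is solvable in polynomial time for every fixed number of classes.
- The exponent $\sqrt P$ is optimal under the exponential time hypothesis (ETH) [17].
- On a minor-closed class of graphs, minimization is polynomial for every fixed $P$ if the class excludes some apex graph. Otherwise it is NP-hard for $P=1$.

The closest technique is that of Marx and Pilipczuk [25]. They use Voronoi diagrams to choose $k$ disjoint connected objects from an explicit list in time $n^{O(\sqrt k)}$, and we take the use of Voronoi diagrams from them. In our setting an object has exponentially many shapes, objects interact along their boundaries, and every labeling must be counted exactly once. Enumerating topological types and running a treewidth algorithm on each follows work on planar multiway cut and multicut [20, 6]. Certifying a tiling by cancellation of oriented boundaries goes back to Dantzig, Hoffman and Hu [8]. Our main observation is that, after a suitable lifting, cancellation along the rays is automatic. The conditions that remain live on a graph with fewer than $P$ independent cycles.

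Section 2 states the main theorem and lifts the model. Sections 3 and 4 introduce the tile decomposition and derive the algorithm. Section 5 adds global terms. Lower bounds are given in section 6, non-planar graphs are treated in section 7, and section 8 concludes.

## 2 Star-Shape Priors and the Lifted Model

For each class $p\ge1$ we are given a rooted forest $T_p$ that is a subgraph of $G$. Its roots are called *centers*, and $\pi_p(j)$ denotes the parent of $j$. Forests of different classes may overlap and cross arbitrarily.

**Definition 1** *A labeling $t$ is admissible if $t_j=p\ge1$ implies that $j\in T_p$ and, unless $j$ is a center of $T_p$, that $t_{\pi_p(j)}=p$. The number of objects $k(t)$ is the number of nodes $j$ with $t_j\ge1$ that are centers of $T_{t_j}$.*

A tree of digital rays gives a star-shape prior, and a shortest-path tree or forest gives the geodesic priors of [16]. If every $T_p$ is a tree then $k(t)\le P$.

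In sections 2–5 we assume that $G$ is a simple connected graph drawn on the sphere, and that every face is bounded by a cycle of length 3 or 4. Each face $\varphi$ has a factor $\psi_\varphi$. This is an arbitrary function of the labels of its corners, with values in a commutative semiring. We want to compute

$$Z_k=\sum_{t\text{ admissible},\ k(t)=k}\ \prod_\varphi\psi_\varphi(t).\tag{2}$$

The semiring $(\min,+)$ gives energy minimization, and $(+,\times)$ gives the partition function. Any planar energy (1) takes this form after triangulating the graph and assigning each term to one face. A grid with terms on $2\times2$ blocks takes this form after joining the border pixels to one extra background node. The sum $Z_0$ has a single term.

**Theorem 1** *For every $k\ge1$, the sum $Z_k$ can be computed in time $2^{O(k)}(nP)^{O(\sqrt k)}$, where a semiring operation counts as one step.*

If every $T_p$ is a tree, summing over $k\le P$ gives the bound $2^{O(P)}n^{O(\sqrt P)}$.

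The first step of the proof extends the rays into the background by attaching every node to its nearest object node. This step works for any connected graph. Number the nodes, and let $d$ be the graph distance. For each node $a$ fix a breadth-first tree rooted at $a$, with parent map $\beta_a$.

A *state over $j$* is a triple $(j,a,p)$ with $p\ge1$ and $a\in T_p$. Its *label* is $p$ if $a=j$, and $0$ otherwise. Its *successor* is

$$\begin{cases}(\beta_a(j),\,a,\,p),& a\ne j,\\ (\pi_p(j),\,\pi_p(j),\,p),& a=j\text{ and $j$ is not a center of }T_p.\end{cases}$$

The remaining states have no successor. Repeatedly taking successors first leads to $a$ and then up $T_p$. Hence joining every state to its successor gives a forest $\mathcal F$ on the set of all states.

**Definition 2** *A configuration is a choice of one state $(j,a_j,p_j)$ over each node such that, for every ordered pair $i,j$ of adjacent nodes:*

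1. *if the successor of the state chosen at $i$ lies over $j$, then it is the state chosen at $j$;*
2. *$(d(i,a_i),a_i)\le(d(i,a_j),a_j)$ in lexicographic order.*

**Lemma 1** *Taking labels is a bijection from configurations to admissible labelings with $k(t)\ge1$. The successor links of the chosen states form a rooted spanning forest of $G$ with $k(t)$ trees.*

**Proof.** For a nonempty set $S\subseteq\mathcal V$, let $a_S(j)$ be the node $a\in S$ with the smallest pair $(d(j,a),a)$. Then

$$a=a_S(j)\ne j\quad\Longrightarrow\quad a_S(\beta_a(j))=a.\tag{3}$$

Indeed, put $i=\beta_a(j)$. We have $d(j,a)=d(i,a)+1$ and $d(j,a')\le d(i,a')+1$. So a node $a'$ that beats $a$ at $i$ would also beat it at $j$.

Let $t$ be admissible with $k(t)\ge1$, and let $S=\{j\mid t_j\ne0\}$. Choose the states $(j,a_S(j),t_{a_S(j)})$. Condition 1 follows from (3) and admissibility. Condition 2 follows from the definition of $a_S$.

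Conversely, take a configuration with labels $t$, and let $S=\{j\mid a_j=j\}$. By condition 1, the labeling is admissible, $a_j\in S$ and $p_j=t_{a_j}$. We show $a_j=a_S(j)$ by induction on the distance from $j$ to $S$. This is clear for $j\in S$. Otherwise let $a=a_S(j)$ and $i=\beta_a(j)$. By (3) and induction, $a_i=a$. Condition 2 gives $(d(j,a_j),a_j)\le(d(j,a),a)$, so $a_j=a$. Thus $t$ determines the configuration.

Finally, the chosen states are closed under successors, and exactly $k(t)$ of them have no successor. ∎

## 3 Tile Decomposition

A *tile* over a face $\varphi$ is a choice of states over its corners that satisfies conditions 1 and 2 along its sides. Its weight $w(\tau)$ is the value of $\psi_\varphi$ on the labels of these states. If $G$ has $N\le 2n$ faces, there are $D\le N(nP)^4$ tiles.

Traverse every face clockwise, so that each side of a tile is an ordered pair of states $s=(\sigma,\sigma')$. Write $\bar s=(\sigma',\sigma)$. A side is *closed* if one of its states is the successor of the other. The other sides are called *ports*. Fix one face $\varphi_0$.

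**Definition 3** *An assembly is a finite collection of tiles, possibly with repetitions, together with a partition of all their ports into pairs of the form $\{s,\bar s\}$. We require that the multigraph with tiles as vertices and pairs as edges is connected, and that exactly one tile, the root, lies over $\varphi_0$.*

We identify assemblies that differ only by renaming copies of tiles. The definition does not require the tiles to cover $G$, to avoid overlaps, or to agree along closed sides. All three properties follow from it.

**Theorem 2** *Every assembly has exactly one tile over each face, and these tiles are the restrictions of one configuration. This is a bijection between assemblies and configurations. The multigraph of an assembly is planar and has cyclomatic number $k(t)-1$.*

**Proof.** For each tile, send one unit of flow clockwise around its corner states. Add these flows, cancelling opposite directions. The sum is a circulation $z$ on the set of states. Paired ports cancel, so $z$ is supported on the edges of $\mathcal F$. A forest carries no nonzero circulation, hence $z=0$.

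Let $m(\varphi)$ be the number of tiles over $\varphi$. Consider an edge $(i,j)$ of $G$. One of its faces, $\varphi$, traverses it from $i$ to $j$, and the other, $\varphi'$, from $j$ to $i$. The net flow from the states over $i$ to the states over $j$ equals $m(\varphi)-m(\varphi')$, and it is zero. So $m$ is constant, and $m(\varphi_0)=1$ gives $m\equiv1$.

Now exactly two sides lie over each edge of $G$. They cancel because $z=0$, so they carry the same two states. Going through the faces around a node, we see that all tiles use the same state there. Every edge is a side of a tile, so these states form a configuration. The pairing of ports is forced.

Conversely, a configuration gives one tile per face, and its ports pair up across the edges of $G$. The resulting multigraph is the dual of $G$ with the duals of the forest edges of lemma 1 removed. It is planar, and it is connected because a forest does not separate the sphere. By Euler's formula its cyclomatic number is

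$$\bigl(|\mathcal E|-(n-k(t))\bigr)-N+1=k(t)-1.\qquad∎$$

Thus $Z_k$ is the total weight of the assemblies with cyclomatic number $k-1$, where the weight of a collection of tiles is the product of their weights.

## 4 Summation over Assemblies

In this section we prove theorem 1.

**Cores.** Number the sides of each face. Given an assembly, repeatedly delete non-root vertices of degree 1, and then suppress non-root vertices of degree 2. Mark each remaining half-edge with the number of its side, and forget the tiles. We call the resulting rooted, marked multigraph $\Gamma$ the *core*. It may have loops.

The core is connected and planar, and has cyclomatic number $k-1$. Its non-root vertices have degree at least 3, and the marks at each vertex are distinct. Since $\sum_v(\deg v-2)=2k-4$, it has fewer than $2k$ vertices and fewer than $3k$ edges.

There are $2^{O(k)}$ marked multigraphs with these properties, and they can be listed in that time. Indeed, walking around a spanning tree encodes a connected plane multigraph with $e$ edges as a word of length $2e$ in two kinds of brackets, and there are at most $4^{2e}$ markings. A traversal from the root in the order of the marks numbers all vertices and half-edges canonically. This lets us remove duplicates, and it shows that a core has no nontrivial automorphism.

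**Trees and paths.** The deleted tiles form trees hanging from ports, and the suppressed tiles form paths. We sum over both. In (4) and (5), $\tau$ ranges over tiles that do not lie over $\varphi_0$, and $O(\tau)$ is the set of ports of $\tau$. Put $A_0(s)=0$ and

$$A_h(s)=\sum_{\tau:\ s\in O(\tau)}w(\tau)\prod_{u\in O(\tau)\setminus\{s\}}A_{h-1}(\bar u),\qquad A=A_N.\tag{4}$$

By induction, $A_h(s)$ is the total weight of the trees of tiles that have at most $h$ levels and whose only unpaired port is $s$, at the top tile. Next put $R(s,s)=0$ and, for $s\neq s'$,

$$R(s,s')=\sum_{\tau:\ s,s'\in O(\tau)}w(\tau)\prod_{u\in O(\tau)\setminus\{s,s'\}}A(\bar u).\tag{5}$$

Let $B_0(s,s')$ be $1$ if $s'=\bar s$ and $0$ otherwise, and put

$$B_\ell(s,s')=\sum_uR(\bar s,u)\,B_{\ell-1}(u,s'),\qquad B=\sum_{\ell=0}^NB_\ell.\tag{6}$$

Then $B(s,s')$ is the total weight of all ways to join a port $s$ to a port $s'$ by a path of at most $N$ tiles, with trees hanging from their other ports. The tables $A$, $R$ and $B$ take polynomial time to compute.

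**Summation for one core.** Orient the edges of $\Gamma$ arbitrarily. Assign a tile $\tau_v$ to each vertex so that the root, and no other vertex, gets a tile over $\varphi_0$, and so that every marked side is a port. For an edge $e$, let $s_e$ and $s'_e$ be the ports at its two ends. Let $U_v$ be the set of unmarked ports of $\tau_v$. Define

$$Z_\Gamma=\sum_{(\tau_v)}\ \prod_v\Bigl(w(\tau_v)\prod_{u\in U_v}A(\bar u)\Bigr)\prod_eB(s_e,s'_e).\tag{7}$$

Expand (7) using (4)–(6). Each term describes a connected collection of tiles with all ports paired and exactly one tile over $\varphi_0$. It is therefore the weight of an assembly with core $\Gamma$.

Conversely, an assembly has only $N$ tiles by theorem 2, so the limits on depth and length exclude none. Its division into core, paths and hanging trees is unique, and so is the identification of its core with $\Gamma$. Hence every assembly appears exactly once, and $Z_k=\sum_\Gamma Z_\Gamma$.

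Finally, (7) is the partition function of a pairwise model on a planar graph with fewer than $2k$ variables, each with at most $D$ values. This graph has a tree decomposition of width $O(\sqrt k)$, computable in polynomial time [1]. The junction tree algorithm evaluates (7) with $k\,D^{O(\sqrt k)}$ operations. Summing over the $2^{O(k)}$ cores proves theorem 1. ∎

## 5 Global Terms and Unknown Centers

Consider $M$ linear statistics of the labeling,

$$S_m(t)=\sum_{j\in\mathcal V}w^m_{j,t_j},\qquad m=1,\dots,M,$$

with integer coefficients of absolute value at most $W\ge1$. For integer data, the class size, flux, and color mean and variance constraints of [27] are equalities or inequalities for such statistics.

**Theorem 3** *Let every $T_p$ be a tree. In time $2^{O(P)}n^{O(\sqrt P)}(nW)^{O(M)}$ one can compute, for every vector $c$, the minimum energy and the partition function over admissible labelings with $(S_1,\dots,S_M)=c$. Under any linear constraints on the statistics, the same bound suffices to find an optimal labeling and all node marginals, and to draw a sample.*

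**Proof.** Introduce formal variables $\zeta_1,\dots,\zeta_M$. For each node $j$, multiply the factor of one incident face by $\prod_m\zeta_m^{w^m_{j,t_j}}$. Apply theorem 1 to Laurent polynomials with coefficients in $(\min,+)$ or $(+,\times)$. The required values are the coefficients of $\sum_kZ_k$.

To bound the intermediate values, multiply every tile weight by one more variable and discard its powers above $N$. By theorem 2 this does not change the answer. All exponents are then $O(nW)$ in absolute value, so an operation on polynomials costs $(nW)^{O(M)}$, up to a factor polynomial in $n$. Every coefficient is a sum of at most exponentially many products of at most $N$ weights. So rational inputs give numbers of polynomial length.

A label is fixed by changing one factor. This gives the marginals. Fixing the nodes one after another gives an optimal labeling or a sample. ∎

The centers need not be known. Suppose that class $p$ comes with one tree for each candidate center. Replace it by at most $n$ classes, one per candidate. Multiply by a formal variable $\xi_p$ whenever one of these classes occupies its own center, and impose $\xi_p^2=0$. This keeps exactly the labelings that use at most one candidate per class. Elements of the new semiring have $2^P$ coefficients and $k\le P$, so the time bound is unchanged. The sum now runs jointly over labelings and centers.

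## 6 Optimality of the Exponent

Call a rooted spanning tree of the 4-connected grid *monotone* if every path to its root is a shortest lattice path. Digital straight rays have this property.

**Theorem 4** *Assume ETH, and let $f$ be any computable function.*

1. *No algorithm minimizes (1) over admissible labelings in time $f(P)\,n^{o(\sqrt P)}$. This holds for a square grid, the same Potts term on all edges, given centers, and any fixed rule that chooses a monotone tree for each center.*
2. *Even for $P=1$ on a grid, feasibility of $M$ linear equalities cannot be decided in time $f(M)\,(nW)^{o(M)}$.*

The proof is given in appendix A.

The restriction to one unconstrained class cannot be dropped either. With two such classes, the model contains every planar binary energy.

## 7 Beyond Planar Graphs

Without shape priors, a minor-closed class allows polynomial minimization for arbitrary potentials if it excludes some planar graph, since it then has bounded treewidth. Otherwise minimization is NP-hard; see also [3]. Star-shape priors move this boundary by one node. An *apex graph* is a graph that becomes planar after one node is deleted.

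**Theorem 5** *Let $\mathcal C$ be a minor-closed class of graphs. Consider the minimization of (1) over admissible labelings, where $G\in\mathcal C$ and every $T_p$ is a tree. If $\mathcal C$ excludes some apex graph, the problem is solvable in time $(nP)^{O(\sqrt P)}$. Otherwise it is NP-hard for $P=1$.*

In a rooted forest, a *root path* is the path from a node to its root.

**Lemma 2** *Let $\mathcal C$ exclude an apex graph. Let $F$ be a rooted spanning forest of $G\in\mathcal C$ with $k$ trees. Then $G$ has a tree decomposition in which every bag is contained in the union of $O(\sqrt k)$ root paths of $F$. The constant depends only on $\mathcal C$.*

The proof is given in appendix B.

The forest of the optimal configuration is unknown, so we cannot construct this decomposition. As in [4], the algorithm needs only its existence. It combines assignments by componentwise fusion, a simple case of the fusion moves of [23].

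**Proof of theorem 5.** Suppose that $\mathcal C$ contains all apex graphs. Add to a planar graph a center adjacent to all nodes, and let $T_1$ consist of the new edges. Once the center has label 1, the prior restricts nothing. So the problem contains planar maximum independent set.

Now let $\mathcal C$ exclude an apex graph. We may assume that $G$ is connected, and we check the all-background labeling separately. By lemma 1 it remains to minimize a pairwise energy over assignments of states, in which a violation of definition 2 costs $+\infty$. Let $c=O(\sqrt P)$ be the bound of lemma 2.

A *seed* is a set $Y$ of at most $3c$ states whose closure under successors has at most one state over each node. This closure fixes the states on a node set $V(Y)$. There are $(nP)^{O(c)}$ seeds. For each seed we store a complete assignment $x^Y$ that extends the fixed states and is otherwise arbitrary at first.

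In one round we go through all pairs of seeds $Y,Y'$ and all components $C$ of $G-V(Y)$. We copy $x^{Y'}$ into $x^Y$ on $C$ if this lowers the sum of the terms involving $C$. We also copy if the sum stays equal and the new assignment is lexicographically smaller. After $O(n)$ rounds we return the best stored assignment.

Suppose the optimum is finite, and let $x^*$ be the lexicographically first optimal configuration. If $Y$ consists of states of $x^*$, then $x^*$ is the unique best assignment on each component of $G-V(Y)$. Once offered there, it is accepted and never replaced.

Apply lemma 2 to the forest of $x^*$. We may take the decomposition tree to be rooted and binary, with $O(n)$ vertices. For a vertex $b$, choose a seed $Y_b$ of at most $c$ states of $x^*$ such that $V(Y_b)$ contains the bag of $b$. Let $V_b$ be the union of the bags at and below $b$. We claim that $x^{Y_b}$ agrees with $x^*$ on $V_b$ from round $2\,\mathrm{height}(b)$ on.

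This is clear for a leaf. Otherwise let $Y$ be the union of $Y_b$ and the seeds of the children of $b$. A component of $G-V(Y)$ that meets $V_b$ lies inside $V_{b'}$ for some child $b'$, and $x^{Y_{b'}}$ offers $x^*$ on it. So after one more round $x^Y$ agrees with $x^*$ on $V_b$. A component of $G-V(Y_b)$ that meets $V_b$ lies inside $V_b$, and in the next round $x^Y$ offers $x^*$ on it. This proves the claim. At the root, the stored assignment is $x^*$. ∎

## 8 Discussion and Future Work

A star-shape prior on every object turns a planar MRF with a fixed number of classes into an exactly solvable model. The pairwise terms may be arbitrary, including the semi-metrics mentioned in [27], and global constraints leave no duality gap. The polynomials in our bounds have high degree, and we make no claim about practical speed. Several questions remain open:

- Is minimization polynomial when two classes are unconstrained and the potentials are associative?
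- Can the partition function be computed exactly on every minor-closed class that excludes an apex graph?
- How small can the exponent be made for three or four objects on a grid?

# Appendix

## A Proof of theorem 4

**Part 1.** Consider a constraint problem with variables $z_{ij}\in\{1,\dots,q\}$, $1\le i,j\le m$, and an arbitrary binary relation for each pair of grid neighbors. It includes Grid Tiling, so under ETH it has no $f(m)q^{o(m)}$ algorithm [7, theorem 14.28]. As in the lower bound for planar multiway cut [24], we place the classes at the corners of square blocks.

Put $L=2q$ and take the pixels $\{0,\dots,mL\}^2$. There are $P=(m+1)^2$ classes $(r,s)$, $0\le r,s\le m$, with centers $(rL,sL)$. Unary terms forbid the background, and they allow class $(r,s)$ at $(x,y)$ only if $|x-rL|<L$ and $|y-sL|<L$. An edge is *cut* if its ends have different labels. Each cut edge costs $\Lambda$.

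Block $(i,j)$ is the square $[(i-1)L,iL]\times[(j-1)L,jL]$. Every row and every column of a block contains a cut edge. So at least $K=2m(mL+1)$ edges are cut. Call a labeling *tight* if exactly $K$ are. In a tight labeling, every row and column of a block consists of two constant runs. In local coordinates this gives

$$t(x,y)\in\{t(0,y),t(L,y)\}\cap\{t(x,0),t(x,L)\}.\tag{8}$$

Each side of a block then carries the classes of its two ends. Its *position* is the number of pixels in its left or lower run, and lies in $\{1,\dots,L\}$.

Call block $(i,j)$ *horizontal* if $i+j$ is even, and *vertical* otherwise. A horizontal block *owns* its left and right sides, and a vertical block owns its bottom and top sides. We apply this also to the blocks just outside the image, so every side has exactly one owner.

Let $o(i)=q\,(\lfloor i/2\rfloor\bmod2)$. The *offset* of block $(i,j)$ is $o(i)$ if it is horizontal and $o(j)$ if it is vertical. We restrict the position of each side to the offset of its owner plus $\{1,\dots,q\}$. This is done by forbidding one class at the middle pixel of the side.

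Consider a horizontal block in a tight labeling. Name its classes $00,10,01,11$ according to their corners. Let $a,a'$ be the positions of its bottom and top sides, and $b,b'$ those of its left and right sides. Since $o(j-1)\ne o(j+1)$, the sign $\varepsilon$ of $a'-a$ is nonzero and known in advance. We claim that

$$\varepsilon\,(b'-b)\ge0.\tag{9}$$

If $a<a'$ and $b>b'$, then column $a$ has end labels $10,01$, while row $b'$ has end labels $00,11$. This contradicts (8). If $a>a'$ and $b<b'$, column $a'$ and row $b$ give a contradiction in the same way.

If $b=b'$, then (8) shows that the block consists of four rectangles. It is split at height $b$, its lower part is split at $a$, and its upper part at $a'$. Vertical blocks behave symmetrically.

Positions are linear in the label indicators. So unary terms can add to the energy $\lambda$ times the left side of (9) for every horizontal block, and the symmetric quantity for every vertical block. Call a tight labeling *regular* if all these quantities vanish. In a regular labeling, both sides owned by block $(i,j)$ have the same position. We write it as the offset plus $z_{ij}$.

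Conversely, every assignment $z$ comes from a regular labeling: choose any allowed positions on the sides owned by outside blocks, and fill each block with its four rectangles. Each class then occupies a rectangle that contains its center. So the labeling is admissible for any monotone trees.

It remains to encode the relations. For two neighboring blocks, let $Q$ be the one that does not own their common side. Pick a corner of $Q$ on that side. The other side of $Q$ at this corner is owned by $Q$. So in a regular labeling the class of this corner fills an $\alpha\times\beta$ rectangle of $Q$, whose two dimensions encode the two variables.

Let $g(\alpha,\beta)=1$ if the dimensions encode a pair that violates the relation, and $g(\alpha,\beta)=0$ for all other $0\le\alpha,\beta\le L$. For $1\le\alpha,\beta\le L$, charge the class of the corner

$$g(\alpha,\beta)-g(\alpha-1,\beta)-g(\alpha,\beta-1)+g(\alpha-1,\beta-1)$$

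at the pixel of $Q$ whose coordinate distances from the corner are $\alpha-1$ and $\beta-1$. Over the rectangle these charges sum to $g(\alpha,\beta)$.

All charges together have absolute value at most $\mu=4m^2L^2$. Take $\lambda=\mu+1$ and $\Lambda=\mu+2\lambda m^2(L+1)+1$. Then every labeling that is not regular has energy above $\Lambda K$. A regular labeling has energy $\Lambda K$ plus the number of violated relations. So the minimum equals $\Lambda K$ exactly when the constraint problem is satisfiable. Since $n=(2mq+1)^2$ and $\sqrt P=m+1$, part 1 follows.

**Part 2.** By the sparsification lemma [17] and the standard linear reduction from 3-SAT, ETH gives a constant $\delta>0$ such that 1-in-3-SAT with $\nu$ variables and $O(\nu)$ clauses has no $O(2^{\delta\nu})$ algorithm.

Take a $2\times\nu$ grid. Let $T_1$ consist of the top row and the vertical edges, with its center in the top row, and force the top row into the object. The bottom pixels are now free binary variables. Split the clauses into $M$ groups of nearly equal size. For each group impose the equality $\sum_\ell4^\ell(\gamma_\ell-1)=0$, where $\gamma_\ell\in\{0,\dots,3\}$ is the number of true literals in its $\ell$-th clause. This equality holds exactly when all $\gamma_\ell=1$.

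Here $W=2^{O(\nu/M)}$. For a large enough constant $M$, an $f(M)(nW)^{o(M)}$ algorithm would run in time $O(2^{\delta\nu})$. ∎

## B Proof of lemma 2

We adapt the constructions known for a single breadth-first tree [12, 10]. All constants depend on $\mathcal C$.

**Graphs on a surface.** First let $G$ have bounded Euler genus. Add edges, possibly loops or parallel edges, so that $G$ is connected and cellularly embedded in a surface of bounded Euler genus $g$, with at most three corners per face. Let $H$ be the dual graph with the duals of the edges of $F$ removed. It is connected and has cyclomatic number $k-1+g$.

Deleting vertices of degree 1 and suppressing vertices of degree 2 leaves $O(k)$ vertices. By the separator theorem [1], $H$ therefore has a tree decomposition of width $O(\sqrt k)$. In each bag, replace every face by the root paths of its corners.

Every edge of $G$ now lies in a bag. Consider a node $j$, and let $F_j$ be the subtree formed by $j$ and its descendants. The node $j$ enters a bag exactly when that bag contains a face with a corner in $F_j$. These faces are connected in $H$. Indeed, the boundary of a thin neighborhood of $F_j$ is one closed curve that visits exactly these faces. It crosses no edge of $F$ except the edge from $j$ to its parent, and it crosses that edge only once. So the bags containing $j$ form a subtree, as required.

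**The structure theorem.** A graph is *strongly $h$-almost-embeddable* if, after deleting a set $X$ of at most $h$ nodes, it is a union $G_0\cup G_1\cup\dots\cup G_r$ with $r\le h$ and the following properties.

- The graph $G_0$ is embedded in a surface of Euler genus at most $h$ and avoids $r$ disjoint open discs.
- The graphs $G_1,\dots,G_r$, called vortices, are disjoint. A vortex shares with $G_0$ exactly the nodes $x_1,\dots,x_b$ that lie in this order on the boundary of its disc.
- Each vortex has a path decomposition $(B_1,\dots,B_b)$ of width at most $h$ with $x_i\in B_i$.
- Nodes of $X$ are adjacent only to nodes of $X$ and of the vortices.

We use the theorem of Dvořák and Thomas [11] in the form stated in [9]. If $\mathcal C$ excludes an apex graph, there is a constant $h$ such that every graph in $\mathcal C$ is obtained by clique-sums of strongly $h$-almost-embeddable graphs. Call these graphs the pieces. Their cliques have bounded size.

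**One piece.** Let $U$ be the node set of a piece. The neighbors of any component of $G-U$ lie in one clique of the piece. For $j\in U$, declare its nearest proper $F$-ancestor in $U$ to be its parent, if there is one. This parent is adjacent to $j$ in the piece, so we obtain a rooted spanning forest of the piece.

A root of this forest is either a root of $F$ or a neighbor of a component of $G-U$ that contains a root of $F$. Hence there are $O(k)$ roots.

Inside each disc, add to $G_0$ the path $x_1\dots x_b$ and a hub adjacent to all $x_i$. Make the hub a root and the $x_i$ its children. Every other node of $G_0$ keeps its parent, if it has one. This parent is a neighbor in $G_0$, by the last property above. We obtain a spanning forest with $O(k)$ trees in a graph of bounded genus. Apart from a hub, each of its root paths is contained in a root path of $F$, and it includes at most one boundary node of a disc.

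Apply the surface case and delete the hubs. Add $B_i$ to every bag that contains $x_i$, and add $X$ to all bags. A vortex node belongs to $B_i$ for an interval of indices $i$, and the corresponding nodes $x_i$ form a path. So its bags form a subtree, and we have a tree decomposition of the piece. Each bag gained $O(\sqrt k)$ nodes, and each of these is covered by its own root path.

**Gluing.** Every clique of a piece lies in one of its bags. For each clique-sum, join two such bags by an edge. This gives a tree decomposition of $G$ with the same bags. ∎

# References

[1] N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In *STOC*, 1990.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[3] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

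[4] H. Chen and V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. In *CP*, 2005.

[5] J. Chun, N. Kaothanthong, R. Kasai, M. Korman, M. Nöllenburg, and T. Tokuyama. Algorithms for computing the maximum weight region decomposable into elementary shapes. *CVIU*, 116(7), 2012.

[6] É. Colin de Verdière. Multicuts in planar and bounded-genus graphs with bounded number of terminals. *Algorithmica*, 78(4), 2017.

[7] M. Cygan, F. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[8] G. Dantzig, A. Hoffman, and T. Hu. Triangulations (tilings) and certain block triangular matrices. *Mathematical Programming*, 31, 1985.

[9] V. Dujmović, G. Joret, P. Micek, P. Morin, T. Ueckerdt, and D. Wood. Planar graphs have bounded queue-number. *J. ACM*, 67(4), 2020.

[10] V. Dujmović, P. Morin, and D. Wood. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory Ser. B*, 127, 2017.

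[11] Z. Dvořák and R. Thomas. List-coloring apex-minor-free graphs. arXiv:1401.1399, 2014.

[12] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica*, 27, 2000.

[13] P. Felzenszwalb and O. Veksler. Tiered scene labeling with dynamic programming. In *CVPR*, 2010.

[14] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.

[15] M. Gibson, D. Han, M. Sonka, and X. Wu. Maximum weight digital regions decomposable into digital star-shaped regions. In *ISAAC*, 2011.

[16] V. Gulshan, C. Rother, A. Criminisi, A. Blake, and A. Zisserman. Geodesic star convexity for interactive image segmentation. In *CVPR*, 2010.

[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[18] H. Isack, O. Veksler, M. Sonka, and Y. Boykov. Hedgehog shape priors for multi-object segmentation. In *CVPR*, 2016.

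[19] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10), 2003.

[20] P. Klein and D. Marx. Solving planar $k$-terminal cut in $O(n^{c\sqrt k})$ time. In *ICALP*, 2012.

[21] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *PAMI*, 26(2), 2004.

[22] S. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

[23] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *PAMI*, 32(8), 2010.

[24] D. Marx. A tight lower bound for planar multiway cut with fixed number of terminals. In *ICALP*, 2012.

[25] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

[26] A. Osokin and D. Vetrov. Submodular relaxation for inference in Markov random fields. *PAMI*, 37(7), 2015.

[27] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular decomposition framework for inference in associative Markov networks with global constraints. In *CVPR*, 2011. arXiv:1103.1077.

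[28] N. Schraudolph and D. Kamenetsky. Efficient exact inference in planar Ising models. In *NIPS*, 2008.

[29] O. Veksler. Star shape prior for graph-cut image segmentation. In *ECCV*, 2008.
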